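# A Sharp Mixing Threshold for Heat-Bath Chains on Weighted Contingency Tables with a Constant Number of Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study heat-bath chains on contingency tables with given margins and a constant number $m\ge2$ of rows. The tables have the Dirichlet-multinomial distribution with a fixed parameter $\alpha>0$, which is uniform for $\alpha=1$ and has non-log-concave cell weights for $\alpha<1$. For the uniform distribution, Cryan, Dyer, Goldberg, Jerrum and Martin [4] proved that a chain which resamples a large window is rapidly mixing, and deduced the same for the $2\times2$ window. We ask whether the size of the window ever matters, and show that it does. The $2\times2$ chain is rapidly mixing for all margins if and only if $\alpha\ge1/3$. For each fixed $k\ge2$, the threshold for the $k\times k$ chain is exactly $1/(k+1)$. The upper bound needs only two-sided power bounds on the cell weights, and it gives polynomial-time approximate sampling and counting for every fixed rational $\alpha>0$. For the comparable weights $(x+1)^{\alpha-1}$ with $\alpha\le0$, polynomial-time sampling is impossible even for two rows, unless NP = RP.

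## 1 Introduction

Let $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ be vectors of positive integers with a common total $N$. We denote by $\Sigma_{r,c}$ the set of *contingency tables* with these margins, that is, non-negative integer matrices with row sums $r$ and column sums $c$. If each cell has a positive weight function $w_{ij}$, then a table $X$ has weight $w(X)=\prod_{i,j}w_{ij}(X_{ij})$. We let $\pi$ be the distribution on $\Sigma_{r,c}$ proportional to $w$.

Our main example gives every cell the *Dirichlet weight*
$$d_\alpha(x)=\frac{\alpha(\alpha+1)\cdots(\alpha+x-1)}{x!}=\Theta\big((x+1)^{\alpha-1}\big),\qquad \alpha>0.$$
Then $\pi$ is the law, given its margins, of a multinomial table whose cell probabilities have a symmetric Dirichlet prior. These priors underlie Good's Bayesian tests of independence [12]. The value $\alpha=1$ gives the uniform distribution of the Diaconis–Efron test [5], and $\alpha=1/2$ is the Jeffreys prior. The function $d_\alpha$ is log-concave only when $\alpha\ge1$.

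The heat-bath chain $\mathcal M_{a\times b}$ picks a random $a\times b$ subtable and resamples it from $\pi$, conditioned on the rest of the table. We call it *rapidly mixing* if its mixing time is polynomial in $n$, $\log N$ and $\log\epsilon^{-1}$. For constant $m$ and uniform $\pi$, Cryan, Dyer, Goldberg, Jerrum and Martin [4] proved that $\mathcal M_{m\times d}$ is rapidly mixing for a large constant $d$. They then transferred the result to $\mathcal M_{2\times2}$ by comparison. In their argument the large window is an aid to the proof. We ask whether there are weights for which it is really needed, and if so, how large it must be.

We answer both questions for the Dirichlet weights. Fix $m\ge2$, $k\ge2$ and $\alpha>0$. Then
$$\mathcal M_{k\times k}\text{ is rapidly mixing for all margins}\iff\alpha\ge\frac1{k+1}.$$
Thus the $2\times2$ chain suffices for the Jeffreys prior, and for every $\alpha\ge1/3$. Below $1/3$ it can take exponential time, while a larger window of constant size still mixes rapidly.

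The value $1/3$ can be seen in a small example. Take $r=(2L,2L)$ and $c=(L,L,2L)$, and consider the tables
$$\begin{pmatrix}L&L&0\\0&0&2L\end{pmatrix},\qquad\begin{pmatrix}0&0&2L\\L&L&0\end{pmatrix}.$$
Each has three zero entries, although there are only two degrees of freedom. The tables at distance about $\delta$ from either one have total weight proportional to $\delta^2\delta^{3(\alpha-1)}=\delta^{3\alpha-1}$. When $\alpha<1/3$ the distribution therefore concentrates near these two tables, and no $2\times2$ move passes between them. Our main task is to show that no choice of margins creates a worse obstruction.

We next review earlier work, beginning with the uniform distribution. Dyer, Kannan and Mount [10] gave a polynomial-time sampler for large margins. Dyer and Greenhill [8] introduced $\mathcal M_{2\times2}$ and analysed it for two rows. For a constant number of rows, Cryan and Dyer [3] gave a fully polynomial randomized approximation scheme (*fpras*) for counting, and Dyer [7] gave faster algorithms by dynamic programming. Stanley and Windisch [19] studied heat-bath chains for general Markov bases, and gave conditions for rapid convergence to the uniform distribution in fixed dimension.

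Several recent results remove the restriction on the number of rows. Two preprints of OpenAI give an exact uniform sampler for arbitrary margins [16] and an fpras for cell-bounded tables [17]. Fu, Qin and Wang [11] proved rapid mixing of the swap chain on binary tables. Chen and Liu [2, Corollary C.21] gave an fpras for tables with log-concave cell weights, supplied as lists of values.

All of these results concern uniform or log-concave weights. We know of no earlier rapid mixing result for tables with arbitrary margins and the weights $d_\alpha$, $\alpha<1$. The closest is that of Matsui, Motoki and Kamatani [14] for a discretized Dirichlet distribution on a simplex. There only one sum is prescribed, the mixing bound does not depend on the parameters, and no threshold appears.

We follow the two-stage plan of [4]. Its column-exchange paths, which come from Morris and Sinclair [15], do not depend on log-concavity. The new ingredient is an averaging inequality for tables of bounded size, proved in Section 4, which is where the threshold enters. Section 5 uses it to analyse the large window. Section 6 uses it again to pass to the $k\times k$ window and prove the main upper bound, Theorem 12. Section 7 gives the matching lower bound, and determines the exponent of the slowdown for two rows. Section 8 treats algorithms and hardness. The degrees of our polynomials depend on $m$, and we leave open the case of an unbounded number of rows.

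## 2 Definitions

An $a\times b$ *window* is the set of cells in some $\min\{a,m\}$ rows and some $\min\{b,n\}$ columns. A step of $\mathcal M_{a\times b}$ chooses such a window $W$ uniformly at random, and resamples it from $\pi$ conditioned on the entries outside $W$. We write $\mathrm E_Wf$ for the corresponding conditional expectation, and put
$$\mathcal E_{a\times b}(f)=\sum_W\mathrm E_\pi\big[(f-\mathrm E_Wf)^2\big].$$
Each summand can only increase when its window is enlarged. The *mixing time* $\tau(\epsilon)$ is the number of steps needed to come within variation distance $\epsilon$ of $\pi$ from the worst starting table.

**Definition 1** *Let $0<\alpha\le1\le A$. The weights are* $(\alpha,A)$-regular *if, for every cell $e$ and all integers $0\le x\le y$,*
$$\frac1A\Big(\frac{y+1}{x+1}\Big)^{\alpha-1}\le\frac{w_e(y)}{w_e(x)}\le A\Big(\frac{y+1}{x+1}\Big)^{A}.\tag{1}$$

Regular weights may vary from cell to cell, and need not be monotone. The Dirichlet weights $d_\alpha$ are $(\min\{\alpha,1\},A)$-regular for some $A$ depending only on $\alpha$. We often use the following consequence of (1):
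$$w_e(x)\le AB^Aw_e(y)\quad\text{if }B^{-1}\le\frac{x+1}{y+1}\le B.\tag{2}$$

Inequalities, minima and absolute values of vectors and matrices are taken entrywise. The $j$th column of $X$ is $X_j$. The total weight of a set $\mathcal S$ of tables is $w(\mathcal S)$. We put $\Lambda=1+\log N$. The symbol $\mathrm{poly}$ stands for a polynomial in $n$ and $\Lambda$ which depends only on the parameters that have been fixed.

## 3 Background

The transition matrix of $\mathcal M_{a\times b}$ is an average of at most $m^an^b$ orthogonal projections. It is therefore reversible with non-negative eigenvalues (see [9]). If $\mathrm{Var}_\pi f\le\kappa\,\mathcal E_{a\times b}(f)$ for all $f$, its spectral gap is at least $(\kappa m^an^b)^{-1}$. The standard bound [18] then gives
$$\tau(\epsilon)\le\big\lceil\kappa m^an^b(\log\pi_{\min}^{-1}+\log\epsilon^{-1})\big\rceil.\tag{3}$$
For regular weights $\log\pi_{\min}^{-1}=O(mn\Lambda)$, since there are at most $(N+1)^{mn}$ tables and (2) bounds the ratios of their weights. So it suffices to prove that $\kappa\le\mathrm{poly}$.

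For a heat-bath chain, it is enough to bound congestion at states rather than on transitions. The next lemma is a form of the "random destination" argument of [4].

**Lemma 2** *Let $X^0,\dots,X^T$ be random tables such that $X^0$ has law $\pi$ and $X^T$ is independent of $X^0$. Suppose that consecutive tables always agree outside some $a\times b$ window, and that $\sum_t\Pr[X^t=z]\le\rho\,\pi(z)$ for all $z$. Then $\mathrm{Var}_\pi f\le4T\rho\,\mathcal E_{a\times b}(f)$ for all $f$.*

**Proof:** Let $\psi=\sum_W(f-\mathrm E_Wf)^2$. If $z$ and $z'$ agree outside $W$, then $\mathrm E_Wf(z)=\mathrm E_Wf(z')$, so $(f(z)-f(z'))^2\le2\psi(z)+2\psi(z')$. By independence and the Cauchy–Schwarz inequality,
$$\mathrm{Var}_\pi f\le\mathrm E\big[(f(X^0)-f(X^T))^2\big]\le4T\sum_t\mathrm E\,\psi(X^t)\le4T\rho\,\mathrm E_\pi\psi.\qquad\square$$

We also need two results on ordering vectors $v_1,\dots,v_\ell\in\mathbb R^m$. For $U\subseteq[\ell]=\{1,\dots,\ell\}$, let $v^i(U)$ be the $i$th coordinate of $\sum_{j\in U}v_j$. For a permutation $\sigma$, let $\sigma[a]=\{\sigma(1),\dots,\sigma(a)\}$.

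**Theorem 3 (Morris and Sinclair [15, Theorem 5.3])** *For each $m$ there are an integer $\gamma$ and an increasing polynomial $\varphi$ with the following property. If $\sum_jv_j=0$, there is a random permutation $\sigma$ which always satisfies $|v^i(\sigma[a])|\le\gamma\max_j|v_j^i|$ for all $i$ and $a$, and for which $\Pr[\sigma[a]=U]\le\varphi(\ell)/\binom\ell a$ for all $a$ and $U$.*

**Theorem 4 (Morris and Sinclair [15, Lemma 5.5])** *For any $v_1,\dots,v_\ell$ there is a permutation $\sigma$ with the following property. For all $i$ and $a$ there are sets $P^-$ and $P^+$, each differing from $\sigma[a]$ in fewer than $16m^2$ elements, such that $v^i(P^-)\le\frac a\ell v^i([\ell])\le v^i(P^+)$.*

## 4 Smoothing tables of bounded size

In this section both $m$ and $n$ are at most some constant $n_0$. The weights are $(\alpha,A)$-regular with $\alpha\ge1/(k+1)$. The letter $C$ denotes constants depending only on $n_0$, $k$ and $A$.

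Sort the margins so that $r_1\ge\dots\ge r_m\ge1$ and $c_1\ge\dots\ge c_n\ge1$. For an integer *scale* $\delta\ge1$, define
$$h_{ij}=\min\{\delta,r_i,c_j\},\qquad V=\prod_{i\ge2,\,j\ge2}h_{ij}.$$
The vector $r'$ will denote a second list of row sums, with the same total as $r$ and possibly with zero entries.

### 4.1 An averaging inequality

The next lemma bounds the total weight in a neighbourhood of scale $\delta$, provided that at least $k+1$ columns have sums as large as $\delta$. Its proof uses dyadic classes and maximum spanning trees, in the manner of power counting for Feynman integrals [13].

**Lemma 5** *Suppose that $n\ge k+1$, $\delta\le c_{k+1}$, $B\ge1$ and $r'\le Br$. For a non-negative integer matrix $z$, let $\mathcal X=\{x\in\Sigma_{r',c}:|x-z|\le Bh\}$. Then*
$$w(\mathcal X)\le CB^C\Lambda^{mn}\,V\,w(z+h).$$

**Proof:** The *type* of $x\in\mathcal X$ is the matrix $y$ in which $y_e$ is the largest power of 2 not exceeding $\min\{x_e+1,h_e\}$. There are at most $C\Lambda^{mn}$ types. Fix a type $y$ that occurs.

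We first bound the weight of one table of this type. By (1), and then (2),
$$w_e(x_e)\le2A\Big(\frac{h_e}{y_e}\Big)^{1-\alpha}w_e(x_e+h_e)\le CB^C\Big(\frac{h_e}{y_e}\Big)^{1-\alpha}w_e(z_e+h_e).$$

Next we count these tables. If $2y_e\le h_e$, then $x_e+1<2y_e$. Otherwise $x_e$ takes at most $2Bh_e+1\le5By_e$ values. In both cases $x_e$ has at most $5By_e$ possible values.

Regard the cells as the edges of the complete bipartite graph on the rows and columns. A table with given margins is determined by its entries outside any spanning tree. Let $\Gamma$ be a spanning tree maximizing $\prod_{e\in\Gamma}y_e$, and let $\Gamma_0$ be the tree formed by the first row and first column. Since $V=\prod_{e\notin\Gamma_0}h_e$, the tables of type $y$ have total weight at most
$$CB^Cw(z+h)\prod_e\Big(\frac{h_e}{y_e}\Big)^{1-\alpha}\prod_{e\notin\Gamma}y_e=CB^Cw(z+h)\,V\,Q,$$
where
$$Q=\frac{\prod_{e\in\Gamma_0}h_e}{\prod_{e\in\Gamma}y_e}\prod_e\Big(\frac{y_e}{h_e}\Big)^\alpha.$$
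It remains to show that $Q\le CB^C$.

For $1\le s\le\delta$, let $H_s=\{e:h_e\ge s\}$ and $E_s=\{e:y_e\ge s\}\subseteq H_s$. Then
$$\log Q=\int_1^\delta\Big(|\Gamma_0\cap H_s|-|\Gamma\cap E_s|-\alpha|H_s\setminus E_s|\Big)\frac{ds}s.\tag{4}$$
The set $H_s$ is the rectangle $I_s\times J_s$, where $I_s=\{i:r_i\ge s\}$ and $J_s=\{j:c_j\ge s\}$. Our assumption on $\delta$ gives $|J_s|\ge k+1$. If $I_s$ is empty, the integrand vanishes.

Suppose that $I_s$ is not empty. As the margins are sorted, $|\Gamma_0\cap H_s|=|I_s|+|J_s|-1$. Let $q_s$ be the number of components of the graph with vertex set $I_s\sqcup J_s$ and edge set $E_s$. Since $\Gamma$ is a maximum spanning tree, $\Gamma\cap E_s$ is a maximal forest in this graph, and has $|I_s|+|J_s|-q_s$ edges. The integrand therefore equals $q_s-1-\alpha|H_s\setminus E_s|$.

Call $s$ *exceptional* if some column in $J_s$ is an isolated vertex. If $s$ is not exceptional, every component contains a row. Each column in $J_s$ is then non-adjacent to at least $q_s-1$ rows in $I_s$, so the integrand is at most
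$$(q_s-1)\big(1-(k+1)\alpha\big)\le0.\tag{5}$$
This is the only use of the assumption $\alpha\ge1/(k+1)$.

Finally we bound the exceptional set. Take a table $x$ of type $y$. Column $j$ has an entry $x_{ij}\ge c_j/m$, and for this row $r_i\ge r_i'/B\ge c_j/(mB)$. Hence $y_{ij}\ge\min\{\delta,c_j\}/(2mB)$. So column $j$ can make $s$ exceptional only if
$$\frac{\min\{\delta,c_j\}}{2mB}<s\le\min\{\delta,c_j\}.$$
The integrand is always at most $m+n$. Thus (4) gives $\log Q\le n(m+n)\log(2mB)$, as required. $\square$

### 4.2 Moving away from the boundary

**Lemma 6** *Let $F$ be a non-negative integer matrix with entries at most $\delta$, row sums at most $r$ and column sums at most $c$. For every $x\in\Sigma_{r,c}$ there is $p\in\Sigma_{r,c}$ with $p\ge F$ and $|p-x|\le Ch$.*

**Proof:** Let $x^\circ_e=\min\{x_e,n_0\delta\}$. In any row or column, either $x^\circ$ equals $x$ or it has an entry $n_0\delta$. In both cases its sum there is at least that of $F$. Hence there is an integer matrix $F'\ge F$ with the same margins as $x^\circ$. Put $p=x-x^\circ+F'$. Both $x^\circ_{ij}$ and $F'_{ij}$ are at most $\min\{n_0^2\delta,r_i,c_j\}\le n_0^2h_{ij}$. $\square$

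Let $K=2m^2n^2$, $g_e=\lfloor h_e/K\rfloor$ and $G=2mn\,g$. Since $G\le h/(mn)$, we may take $F=G$ in Lemma 6.

For $i,j\ge2$, let $\Delta_{ij}$ be the matrix with $+1$ in cells $(i,j)$ and $(1,1)$, with $-1$ in cells $(i,1)$ and $(1,j)$, and with zeros elsewhere. These are the moves used in [4, Section 5.2]. The *noise at scale $\delta$* is
$$\xi=\sum_{i,j\ge2}t_{ij}\Delta_{ij},$$
where the $t_{ij}$ are independent and $t_{ij}$ is uniform on $\{0,\dots,g_{ij}\}$. Sorting ensures that $g_{ij}\le g_e$ for each of the four cells $e$ of $\Delta_{ij}$. Also $\xi_{ij}=t_{ij}$ for $i,j\ge2$, and $g_{ij}+1\ge h_{ij}/K$. Therefore
$$|\xi|\le mn\,g,\qquad\text{and each value of $\xi$ has probability at most }C/V.\tag{6}$$

**Definition 7** *A random table $Z\in\Sigma_{r,c}$ is a* $(\delta,B)$-smoothing *of a matrix $x$ if*

*(i) $Z\ge g$ always,*

*(ii) $|Z-x|\le Bh$ always, and*

*(iii) $\Pr[Z=z]\le B/V$ for every $z$.*

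**Lemma 8** *Assume the hypotheses of Lemma 5. Let $Z(x)$ be a $(\delta,B)$-smoothing of $x$, for each $x\in\Sigma_{r',c}$. Then, for every $z\in\Sigma_{r,c}$,*
$$\sum_xw(x)\Pr[Z(x)=z]\le CB^C\Lambda^{mn}w(z).$$

**Proof:** By (i), we may assume that $z\ge g$. Then $z_e+1\ge h_e/K$ for all $e$, so (2) gives $w(z+h)\le Cw(z)$. By (ii) and (iii), the sum is at most $(B/V)\,w(\mathcal X)$. Now apply Lemma 5. $\square$

**Lemma 9** *Suppose that $n\ge k+1$, $B\ge1$, $r'\le Br$ and $\|r-r'\|_1\le Bc_{k+1}$. Then*
$$w(\Sigma_{r',c})\le CB^C\Lambda^{mn}\,w(\Sigma_{r,c}).$$

**Proof:** Take $\delta=c_{k+1}$ and $x\in\Sigma_{r',c}$. Move $\|r-r'\|_1/2$ units within columns, from rows whose sums are too large to rows whose sums are too small. This gives a table in $\Sigma_{r,c}$. Apply Lemma 6 to it with $F=G$, obtaining $p$, and let $Z(x)=p+\xi$.

By (6), $Z(x)\ge g$. The difference $|Z(x)_{ij}-x_{ij}|$ is at most $CB\delta$. It is also at most $B\min\{r_i,c_j\}$, since both entries are. So $Z(x)$ is a $(\delta,CB)$-smoothing of $x$. Sum the inequality of Lemma 8 over $z$. $\square$

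## 5 Analysis of the large-window chain

From now on $m$ is fixed and $n$ is arbitrary. With $\gamma$ as in Theorem 3, let
$$d_0=k+1+2m(2\gamma+2)+32m^3,\qquad d=2d_0+2.$$

**Theorem 10** *Fix $m$, $k$, $A$ and $\alpha\in[\frac1{k+1},1]$. For all margins, all $(\alpha,A)$-regular weights and all $f$, we have $\mathrm{Var}_\pi f\le\mathrm{poly}\cdot\mathcal E_{m\times d}(f)$.*

The theorem is trivial for $n\le d$, so assume that $n>d$ and $c_1\ge\dots\ge c_n$. We join two independent samples $X,Y$ from $\pi$ by a random path, and apply Lemma 2.

The paths in Subsection 5.1 are essentially those of [4, Section 4.1.1]. We give the details because we make two changes. We reserve the $k+1$ largest columns, and we repair each intermediate table by sampling from $\pi$.

### 5.1 Defining the paths

For a set $U$ of columns, write $X^i(U)=\sum_{j\in U}X_{ij}$. The set $R$ of *reserved* columns consists of $1,\dots,k+1$, together with the positions of the $2\gamma+2$ largest entries in each row of $X$ and in each row of $Y$. Ties are broken by index. Let $J=[n]\setminus R$ and
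$$M_i=\min\Big\{\max_{j\in J}X_{ij},\ \max_{j\in J}Y_{ij}\Big\}.$$
In each table the largest entry of row $i$ is at least $r_i/n$, and the next $2\gamma+1$ entries are at least $M_i$. Hence
$$\min\{X^i(R),Y^i(R)\}\ge r_i/n+(2\gamma+1)M_i.\tag{7}$$

Let $L$ be the set of $j\in J$ with $\max\{X_{ij},Y_{ij}\}>M_i$ for some $i$, and let $S=J\setminus L$. Put $v_j=Y_j-X_j$, so that $|v_j^i|\le M_i$ for $j\in S$. Order $L$ by a permutation $\sigma_L$ from Theorem 4. Order $S$ by a random permutation $\sigma_S$ from Theorem 3, applied to the vectors $v_j$ ($j\in S$) after subtracting their mean.

For $0\le t\le n$ put $\theta=t/n$ and
$$U_t=\sigma_L\big[\lfloor\theta|L|\rfloor\big]\cup\sigma_S\big[\lfloor\theta|S|\rfloor\big].$$
Let $H^t$ have the columns of $Y$ in $U_t$ and those of $X$ elsewhere. Let $\bar H^t$ be the complementary matrix, with $X$ and $Y$ interchanged.

**Lemma 11** *For each $t$ there is a set $D_t\supseteq R$ of $d_0$ columns such that, in both $H^t$ and $\bar H^t$, the entries of each row $i$ outside $D_t$ sum to at most $r_i-r_i/n$.*

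**Proof:** Fix $i$. The centred vectors have $i$th coordinates at most $2M_i$ in absolute value, and rounding $\theta|S|$ costs at most another $M_i$. So
$$|v^i(U_t\cap S)-\theta v^i(S)|\le(2\gamma+1)M_i.$$
Apply Theorem 4 with $a=\lfloor\theta|L|\rfloor$ and with $a=\lceil\theta|L|\rceil$. This gives sets $P_i^\pm\subseteq L$, each differing from $U_t\cap L$ in at most $16m^2$ elements, with
$$v^i(P_i^-)\le\theta v^i(L)\le v^i(P_i^+).$$
Let $D_t$ contain $R$ and all $2m$ of these symmetric differences, and pad it to size $d_0$.

Outside $D_t$, the set $U_t$ agrees with $P_i^-\cup(U_t\cap S)$. As entries are non-negative, row $i$ of $H^t$ has sum outside $D_t$ at most
$$X^i(J)+v^i(P_i^-)+v^i(U_t\cap S)\le(1-\theta)X^i(J)+\theta Y^i(J)+(2\gamma+1)M_i.$$
By (7) this is at most $r_i-r_i/n$. For $\bar H^t$, use the bound $Y^i(J)-v^i(P_i^+)-v^i(U_t\cap S)$ in the same way. $\square$

By the lemma, the columns of $H^t$ outside $D_t$ extend to a table in $\Sigma_{r,c}$. Let $Z^t$ be an extension drawn from $\pi$ conditioned on those columns. Our path is
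$$X,\ Z^0,\ Z^1,\ \dots,\ Z^n,\ Y.$$
We have $U_0=\emptyset$, $U_n=J$ and $|U_t\setminus U_{t-1}|\le2$. Consecutive tables therefore differ in at most $2d_0+2=d$ columns.

### 5.2 Analysis of the congestion

By Lemma 2, it suffices to show that $\Pr[Z^t=z]\le\mathrm{poly}\cdot\pi(z)$. Fix $t$, and fix a set $D\supseteq[k+1]$ of $d_0$ columns.

A *partial table* $u$ is a filling of the columns outside $D$ with the correct column sums. Its residual row sums are $s(u)_i=r_i-\sum_{j\notin D}u_{ij}$. Call $u$ *roomy* if $s(u)\ge r/n$. The marginal probability of $u$ under $\pi$ is
$$\mu(u)=w(u)\,\Phi(s(u))/w(\Sigma_{r,c}),$$
where $\Phi(s)$ is the total weight of the fillings of $D$ with row sums $s$ and the prescribed column sums.

Let $u$ be roomy, and let $u'$ be any partial table with $s(u')\ge0$. Then $s(u')\le r\le n\,s(u)$. Since $D$ contains the $k+1$ largest columns,
$$\|s(u)-s(u')\|_1\le2\sum_{j\notin D}c_j\le2nc_{k+1}.$$
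Lemma 9, applied to the $m\times d_0$ subtable with $B=2n$, gives
$$\Phi(s(u'))\le\mathrm{poly}\cdot\Phi(s(u)).\tag{8}$$
The same holds if $s(u')$ has a negative entry, since the left side is then zero.

Now fix roomy partial tables $u$ and $\bar u$. Let $\mathcal A$ be the event that $D_t=D$, and that $H^t$ and $\bar H^t$ equal $u$ and $\bar u$ outside $D$. We claim that
$$\Pr[\mathcal A]\le\mathrm{poly}\cdot\mu(u)\mu(\bar u).\tag{9}$$

On $\mathcal A$, the set $U=U_t\setminus D$ determines the restrictions $x^U,y^U$ of $X,Y$ to the columns outside $D$. They arise from $u,\bar u$ by exchanging the columns in $U$, so $w(x^U)w(y^U)=w(u)w(\bar u)$. By (8), the probability that $X$ and $Y$ have these restrictions is
$$\mu(x^U)\mu(y^U)\le\mathrm{poly}\cdot\mu(u)\mu(\bar u).\tag{10}$$
We must sum over $U$, and we treat its parts in $L$ and $S$ separately.

On $\mathcal A$, the set $L\setminus D$ is the union of the sets
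$$L_i=\{j\notin D:\max\{u_{ij},\bar u_{ij}\}>M_i\}.$$
Whatever the value of $M_i$, there are at most $n+1$ possibilities for $L_i$. One of $X$ and $Y$ has all its entries of row $i$ in $J$ at most $M_i$. If it is $X$, then a column $j\in L_i$ lies in $U_t$ exactly when $u_{ij}>\bar u_{ij}$. If it is $Y$, the inequality is reversed. Hence there are at most $(2n+2)^m$ possibilities for the pair $(L\setminus D,\ U\cap L)$.

Fix one of these possibilities. It determines $S'=S\setminus D$. For any $X,Y$ consistent with it, and any $U'\subseteq S'$, Theorem 3 gives
$$\Pr[U_t\cap S'=U'\mid X,Y]\le\sum_{E\subseteq S\cap D}\frac{\varphi(n)}{\binom{|S|}{|U'|+|E|}}\le\frac{2^{d_0}\varphi(n)}{\binom{|S'|}{|U'|}}.$$
The last expression does not depend on $X$ or $Y$, and its sum over $U'$ is at most $2^{d_0}(n+1)\varphi(n)$. Together with (10), this proves (9).

By Lemma 11, only roomy $u$ and $\bar u$ can occur. Summing (9) over $\bar u$ bounds the probability that $D_t=D$ and $H^t=u$ outside $D$ by $\mathrm{poly}\cdot\mu(u)$. Given this event, $Z^t$ equals an extension $z$ of $u$ with probability $\pi(z)/\mu(u)$. Thus
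$$\Pr[D_t=D,\ Z^t=z]\le\mathrm{poly}\cdot\pi(z).$$
There are at most $n^{d_0}$ sets $D$, and Theorem 10 follows. $\square$

## 6 Mixing of the $k\times k$ chain

We can now state the main upper bound.

**Theorem 12** *Fix $m\ge2$, $k\ge2$, $A\ge1$ and $\alpha\in[\frac1{k+1},1]$. For all $n$, all margins and all $(\alpha,A)$-regular weights, the mixing time of $\mathcal M_{k\times k}$ is at most a polynomial in $n$, $\log N$ and $\log\epsilon^{-1}$. The same holds for $\mathcal M_{a\times b}$, for any fixed $a,b\ge k$.*

### 6.1 Setting up the comparison

We compare Dirichlet forms, in the manner of Diaconis and Saloff-Coste [6]. It is enough to work inside one large window, where we need the following bound.

**Lemma 13** *Suppose that $m,n\le n_0$, and that the weights are $(\alpha,A)$-regular with $\alpha\ge1/(k+1)$. For all non-negative margins and all $f$,*
$$\mathrm{Var}_\pi f\le C\Lambda^{mn+2}\,\mathcal E_{k\times k}(f),$$
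*where $C$ depends only on $n_0$, $k$ and $A$.*

Apply this lemma inside each $m\times d$ window, conditionally on the rest of the table. Averaging, and summing over the at most $n^d$ such windows, gives $\mathcal E_{m\times d}(f)\le\mathrm{poly}\cdot\mathcal E_{k\times k}(f)$. Theorem 12 for $\mathcal M_{k\times k}$ now follows from Theorem 10 and (3). Every $k\times k$ window lies in an $a\times b$ window, so $\mathcal E_{k\times k}(f)=O(\mathcal E_{a\times b}(f))$. This gives the last assertion of the theorem.

It remains to prove Lemma 13, and we return to the notation of Section 4. We use the following simple fact; see [19, Theorem 3.15] for a general diameter bound of this kind.

**Lemma 14** *Any $p,p'\in\Sigma_{r,c}$ are joined by a sequence of at most $C$ tables in which consecutive tables differ only in a $2\times2$ subtable. Every table $q$ in the sequence satisfies $q\ge\min\{p,p'\}$ and $|q_e-p_e|\le\|p-p'\|_1$ for all $e$.*

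**Proof:** Subtract $\min\{p,p'\}$ from both tables. The results have common margins and total $\|p-p'\|_1/2$. It suffices to take each of them, in a bounded number of moves, to a table determined by those margins.

Suppose that the first row and the first column both have a positive entry outside cell $(1,1)$. Increase cell $(1,1)$ by the $2\times2$ move that makes one of these two entries zero. No other entry of the first row or column increases. After at most $m+n$ such moves, the entry $(1,1)$ equals the smaller of its two margins. The corresponding row or column is then determined, so we delete it and continue. $\square$

### 6.2 Defining the paths

Delete any rows and columns with zero sum, and sort the remaining margins. If $m,n\le k$, one window covers the table and Lemma 13 is trivial. Otherwise let $\lambda=\max\{r_{k+1},c_{k+1}\}$, where a missing margin counts as zero. The lemma is invariant under transposition, so we may assume that $\lambda=c_{k+1}$.

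Let $W_0$ be the window formed by the first $\min\{k,m\}$ rows and the first $k$ columns. All entries outside $W_0$ are at most $\lambda$. We will smooth the table at successively larger scales, up to $\lambda$, and then resample $W_0$.

Choose integers $1=\delta_0<\dots<\delta_\ell=\lambda$ with $\delta_{a+1}\le2\delta_a$ and $\ell\le C\Lambda$. A superscript $a$ marks quantities at scale $\delta_a$. Let $X$ have law $\pi$, and let $\xi^0,\dots,\xi^\ell$ be independent noises at these scales, independent of $X$. Put $p^0=X$, and note that $G^0=\xi^0=0$. For $a\ge1$, obtain $p^a\ge G^a$ from $X$ by Lemma 6.

**Phase 1.** For $a=0,\dots,\ell-1$, we pass from $p^a+\xi^a$ to $p^{a+1}+\xi^{a+1}$ in two parts. First we move $p^a$ to $p^{a+1}$ along the sequence of Lemma 14, keeping the noise $\xi^a$ fixed. Then we replace the coefficients $t_{ij}^a$ of the noise by $t_{ij}^{a+1}$, one at a time.

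**Phase 2.** Fix a table $p^*\ge G^\ell$ in $\Sigma_{r,c}$, not depending on $X$. One exists by Lemma 6. Let $F$ equal $G^\ell$ on $W_0$ and $p^*$ elsewhere. Then $G^\ell\le F\le p^*$, and the entries of $F$ are at most $\lambda$. Lemma 6 gives a table $p'\ge F$ with $|p'-X|\le Ch^\ell$.

Each cell outside $W_0$ lies in a row or column disjoint from $W_0$. In that row or column, $F$ already has the full sum. Hence $p'=p^*$ outside $W_0$. We pass from $p^\ell+\xi^\ell$ to $p'+\xi^\ell$ by Lemma 14, keeping the noise fixed. Finally we resample $W_0$ from $\pi$.

By repeating tables where necessary, we make the length of each part a constant that does not depend on $X$.

### 6.3 Finishing up

Condition on $X$. We check that each table in stage $a$ of Phase 1 is a $(\delta_a,C)$-smoothing of $X$. It has the form $q+\xi$, where $q$ is determined by $X$.

(i) In the first part of the stage, $q\ge G^a$ and $|\xi|\le mn\,g^a$. In the second part, $q\ge G^{a+1}$ and $|\xi|\le mn\,g^{a+1}$. In both cases $q+\xi\ge g^a$. In particular, $q+\xi\in\Sigma_{r,c}$.

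(ii) By Lemmas 6 and 14, each entry of $q+\xi$ is within $C\delta_a$ of the corresponding entry of $X$. Both tables lie in $\Sigma_{r,c}$, so $|q+\xi-X|\le Ch^a$.

(iii) The coefficients of $\xi$ are independent, and the $(i,j)$ coefficient is uniform on at least $g_{ij}^a+1$ values. So each value of $q+\xi$ has probability at most $C/V^a$.

In the same way, each table of Phase 2 before the resampling is a $(\lambda,C)$-smoothing of $X$.

All of these scales are at most $c_{k+1}$. By Lemma 8 with $r'=r$, the unconditional law of each table is at most $C\Lambda^{mn}\pi$. Resampling $W_0$ preserves this bound, because it preserves $\pi$.

Just before the resampling, the entries outside $W_0$ are those of $p^*+\xi^\ell$. The last table is therefore independent of $X$. Every step changes only one $k\times k$ window. Lemma 2 now applies with $T\le C\Lambda$ and $\rho\le C\Lambda^{mn+1}$. This proves Lemma 13, and hence Theorem 12. $\square$

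## 7 Below the threshold

The lower bound applies to every chain that changes at most $k$ columns at a time.

**Theorem 15** *Fix $m\ge2$, $k\ge2$ and $0<\alpha<1/(k+1)$, and give every cell the weight $d_\alpha$. Take $n=k+1$ and*
$$r=(kL,kL,1,\dots,1),\qquad c=(L,\dots,L,\ kL+m-2).$$
*As $L\to\infty$, any Markov chain with stationary distribution $\pi$ that changes at most $k$ columns in each step has*
$$\tau(1/4)=\Omega\big(N^{1-(k+1)\alpha}\big).$$

**Proof:** Let $\mathcal S=\{X:X_{2,k+1}\le L/2\}$. Every table has $X_{1,k+1}+X_{2,k+1}\ge kL\ge2L$. Exchanging the first two rows therefore maps $\mathcal S$ to a disjoint set of equal weight, and $\pi(\mathcal S)\le1/2$.

The set $\mathcal S$ contains the table whose second row is $(L,\dots,L,0)$. All other non-zero entries of this table are in the last column, so
$$w(\mathcal S)=\Omega\big(L^{(k+1)(\alpha-1)}\big).$$

Let $\partial$ be the set of tables $Y\notin\mathcal S$ that agree in some column $j$ with some $X\in\mathcal S$. The chain can leave $\mathcal S$ only by entering $\partial$. For such a pair we have $Y_{2,k+1}>L/2$, and so $j\le k$. The sum of row 2 of $X$ forces $X_{2j}\ge L/2$. Hence $Y_{1j}\le L/2$, and the sum of row 1 of $Y$ forces $Y_{1,k+1}\ge L/2$. The last column of $Y$ therefore has weight $O(L^{2(\alpha-1)})$.

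A table is determined by its first $k$ columns. In each of them, the entries below row 2 are 0 or 1. The possible values of one such column thus have total weight
$$O\Big(\sum_{x=0}^L(x+1)^{\alpha-1}(L-x+1)^{\alpha-1}\Big)=O(L^{2\alpha-1}).$$
It follows that
$$\frac{\pi(\partial)}{\pi(\mathcal S)}=O\big(L^{k(2\alpha-1)+2(\alpha-1)-(k+1)(\alpha-1)}\big)=O\big(L^{(k+1)\alpha-1}\big).$$

Start the chain from $\pi$ conditioned on $\mathcal S$. Its law at every time is at most $\pi/\pi(\mathcal S)$, so it leaves $\mathcal S$ within $t$ steps with probability at most $t\,\pi(\partial)/\pi(\mathcal S)$. At $t=\tau(1/4)$ this probability must be at least $1/4$. Since $N=\Theta(L)$, the result follows. $\square$

Theorems 12 and 15 together give the threshold stated in the introduction. For two rows, the exponent in Theorem 15 is best possible.

**Theorem 16** *Let $m=2$, and fix $k\ge2$, $A\ge1$ and $0<\alpha<1/(k+1)$. For all margins and all $(\alpha,A)$-regular weights, $\mathcal M_{k\times k}$ satisfies*
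$$\tau(\epsilon)\le N^{1-(k+1)\alpha}\cdot\mathrm{poly}\cdot(1+\log\epsilon^{-1}).$$

**Proof:** Choose $k'$ with $\alpha\ge1/(k'+1)$, and apply Theorem 10 with $k'$ in place of $k$. This reduces the problem to a bound like Lemma 13 for tables with two rows and boundedly many columns.

Repeat the proof of that lemma, with the original $k$. No transposition occurs, because there is no row $k+1$. In Lemma 5 we have $q_s\le2$ for every non-exceptional $s$, so the left side of (5) is at most $1-(k+1)\alpha$. The bounds of Lemmas 5 and 8 are therefore multiplied by at most $\delta^{1-(k+1)\alpha}\le N^{1-(k+1)\alpha}$. The same factor enters $\rho$ in Subsection 6.3, and nothing else changes. $\square$

## 8 Sampling and counting

Every $\alpha>0$ is above the threshold of some constant window, which leads to the following algorithms. Normalize the weights so that $w_e(0)=1$.

**Theorem 17** *Fix $m$, $A\ge1$ and $\alpha\in(0,1]$. Suppose that the weights are $(\alpha,A)$-regular, and that $w_e(x)$ can be evaluated for $x\le N$, with relative error $\eta$, in time polynomial in $n$, $\log N$ and $\log\eta^{-1}$. Then $\pi$ can be sampled within variation distance $\epsilon$ in time polynomial in $n$, $\log N$ and $\log\epsilon^{-1}$. There is also an fpras for $w(\Sigma_{r,c})$.*

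Since the gamma function can be evaluated to high precision, this covers the Dirichlet weights with any fixed positive rational parameter.

**Proof:** Choose $k\ge2$ with $\alpha\ge1/(k+1)$. For sampling, Theorem 12 leaves only the task of implementing a step of $\mathcal M_{k\times k}$.

Divide the fillings of the window into $O(\Lambda^{k^2})$ classes, according to the values $\lfloor\log_2(x_e+1)\rfloor$. Each class is the set of integer points of a rational polytope of bounded dimension. Barvinok's algorithm [1] counts these points in polynomial time, and repeated bisection of the coordinate ranges then samples them uniformly.

By (2), the weights in a class are within a constant factor of the weight at the lower corner of its dyadic box. Choose a class with probability proportional to its size times this corner weight, and choose a uniform point in it. A rejection step, with acceptance probability bounded below by a constant, corrects the distribution. We use enough precision and enough trials to make the total error over all steps at most $\epsilon/2$.

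For counting we use the standard annealing reduction. The weights $w_e^\theta$ are $(\alpha,A)$-regular for every $\theta\in[0,1]$. At $\theta=0$ the total weight is $|\Sigma_{r,c}|$, for which [3] gives an fpras. Since $|\log w(X)|=O(n\Lambda)$, we can raise $\theta$ to 1 in $O(n\Lambda)$ equal steps of a size $\beta$ for which $1/2\le w(X)^\beta\le2$ always. The ratio of consecutive total weights is the mean of $w(X)^\beta$ under the current distribution. Polynomially many samples estimate these ratios well enough to approximate their product. $\square$

The restriction to positive $\alpha$ cannot be removed by using a different algorithm.

**Theorem 18** *Fix $\alpha\le0$, and give every cell the weight $(x+1)^{\alpha-1}$. Unless NP = RP, no randomized algorithm running in time polynomial in $n$ and $\log N$ samples two-rowed tables within variation distance $1/4$ of $\pi$ for all margins.*

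**Proof:** We reduce from PARTITION. Given positive integers $a_1,\dots,a_n$ with sum $2a$, take $c_j=La_j$ and $r_1=r_2=La$, where $L\ge3an^2$.

Call a table *split* if every column has an entry less than $L/n$. For a split table, let $S=\{j:X_{2j}<L/n\}$. Then
$$\Big|L\sum_{j\in S}a_j-La\Big|=\Big|\sum_{j\in S}X_{2j}-\sum_{j\notin S}X_{1j}\Big|<L,$$
so $S$ solves the instance.

Suppose that a solution exists. It gives a split table of weight $w_0=\prod_j(c_j+1)^{\alpha-1}$. As $\alpha\le0$, the possible values of column $j$ have total weight at most
$$2\Big(\frac{c_j+1}2\Big)^{\alpha-1}\sum_{x=0}^{c_j}\frac1{x+1}\le2^{2-\alpha}\big(1+\log(3aL)\big)(c_j+1)^{\alpha-1}.$$

A table that is not split has a column $j$ with both entries at least $L/n$. This column is determined by the others, and its weight is at most
$$(L/n)^{2(\alpha-1)}\le\frac{3an^2}L\,(c_j+1)^{\alpha-1}.$$
The tables that are not split therefore have total weight at most
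$$w_0\cdot\frac{3an^3}L\Big(2^{2-\alpha}\big(1+\log(3aL)\big)\Big)^n.$$
Take $\log_2L$ to be a sufficiently large constant multiple of $(n+\lceil\log_2a\rceil)^2$. This total is then at most $w_0/4$. The sampler returns a split table, and hence a verifiable solution, with probability at least $4/5-1/4>1/2$. $\square$
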